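# How Much Can Workers Help? Regularized Linear Models Take $\kappa^{1/4}$ Rounds of Parallel Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the proximal operator of a regularizer is expensive, it is natural to move its evaluation from the master to many workers. This paper determines how much polynomially many workers can gain in this way, for linear models with an arbitrary convex regularizer. Let $\kappa$ be the average smoothness of the sample losses divided by the strong convexity constant. Accelerated methods take order $\sqrt\kappa$ consecutive proximal steps in the worst case. We prove that with $S\gtrsim\kappa^2$ workers, $\Theta(1+(\kappa/\log S)^{1/4})$ rounds of parallel proximal steps are necessary and sufficient to halve the optimality gap. The bounds are dimension-free and match up to universal constants. The algorithm averages randomly perturbed proximal steps, and the lower bound already holds for least squares with a norm regularizer. In contrast, every randomized method that evaluates the proximal operator only on the master needs $\Omega(\kappa^{1/3})$ evaluations at a small constant accuracy. Off-loading therefore gives a polynomial speedup that no amount of parallel gradient computation can provide.

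## 1 Introduction

Fitting a linear model with a structured penalty leads to the problem

$$
\min_{x\in\mathbb R^m}\;P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n\varphi_i(s_i^{\mathsf T}x)+\frac\mu2\|x\|^2. \tag{1}
$$

Here $s_i$ is the $i$th sample, $\varphi_i$ is a convex loss with $\beta$-Lipschitz derivative, and $h$ is a convex regularizer or constraint. The regularizer is accessed through

$$
\operatorname{Prox}_{\eta,h}(y)=\arg\min_x\Big\{\tfrac1{2\eta}\|x-y\|^2+h(x)\Big\}.
$$

As is usual for stochastic methods, we measure conditioning by the average smoothness of the sample losses:

$$
L=\frac\beta n\sum_{i=1}^n\|s_i\|^2,\qquad \kappa\ge\max\{1,L/\mu\}. \tag{2}
$$

For coupled regularizers, such as the nuclear norm, the proximal step can dominate the running time. Li, Xu, Zhong and Ling [1] proposed decoupled asynchronous proximal stochastic gradient descent (DAP-SGD), in which the workers take these steps. They observed substantial speedups, but their convergence bounds do not improve with the number of workers. This raises a basic question. Can simultaneous proximal evaluations replace consecutive ones, and to what extent?

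Most work on expensive proximal operators is sequential. Accelerated proximal gradient [2] and ProxSkip [3] use $O(\sqrt\kappa\log(1/\epsilon))$ evaluations. For Lipschitz losses without strong convexity, $O(1/\epsilon)$ projections suffice [4]; see [5] for a recent account. The exponent $1/2$ is not a barrier for every problem with a trace bound such as (2). For quadratics with no nonsmooth term, the optimal number of gradient evaluations is $\kappa^{1/3}$ up to logarithms [6].

Dimension-free results on parallel queries are mostly negative [7, 8]. The main positive results use Gaussian smoothing and depend on the dimension [9, 10, 11]. The methods of [10, 11] take about $(R/\rho)^{2/3}$ rounds, where $R$ is the distance to a solution and $\rho$ is the smoothing radius. The dual of (1) permits $\rho\approx R/\sqrt\kappa$, which again suggests the exponent $1/3$.

This paper shows that the correct parallel exponent is $1/4$. Its contributions are the following.

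- **An algorithm.** For every closed convex $h$, polynomially many workers solve (1) to relative accuracy $\epsilon$ in $O(\kappa^{1/4}\log(1/\epsilon))$ rounds. Neither the number of rounds nor the number of workers depends on $m$ or $n$. For Lipschitz losses the method takes $\widetilde O(\epsilon^{-1/2})$ rounds.
- **A matching lower bound.** At constant accuracy and for $S\gtrsim\kappa^2$, the optimal number of rounds is $\Theta(1+(\kappa/\log S)^{1/4})$. The lower bound allows randomization, asynchrony, arbitrary query points and step-sizes, and complete knowledge of the data.
- **A separation.** A master that evaluates all proximal steps itself needs $\Omega(\kappa^{1/3})$ of them.

## 2 Proximal Steps on the Master and on the Workers

We isolate the cost of the regularizer. An algorithm is given $f$, a point $x_0$, and a number $\Delta>0$ with $P(x_0)-P(x^*)\le\Delta$, where $x^*$ minimizes $P$. In one **round**, it chooses at most $S$ pairs $(y,\eta)$ and receives $\operatorname{Prox}_{\eta,h}(y)$ for each pair. Its choices may depend on earlier rounds and on random bits. All other computation is free.

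An **$\epsilon$-solution** is a point $\hat x$ with

$$
P(\hat x)-P(x^*)\le\epsilon\Delta .
$$

Let $N^*(\kappa,S,\epsilon)$ be the least positive number of rounds in which some algorithm finds an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying (2), in every dimension.

In the traditional architecture, the workers compute gradients and the master takes the proximal steps. This is the case $S=1$, however many workers compute gradients. The decoupled architecture of [1] is the case $S>1$.

Lower bounds on rounds also cover asynchronous execution. Suppose that a proximal evaluation takes one unit of time. Then the evaluations started during $[t-1,t)$ cannot depend on one another's answers, so they form one round.

### Primal–Dual Form

Let $A\in\mathbb R^{n\times m}$ have rows $\sqrt{\beta/(n\mu)}\,s_i^{\mathsf T}$, and define

$$
\ell(y)=\frac1{n\mu}\sum_{i=1}^n\varphi_i\big(\sqrt{n\mu/\beta}\;y_i\big),\qquad \psi(x)=\frac12\|x\|^2+\frac{h(x)}\mu .
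$$

Then $P(x)/\mu=\ell(Ax)+\psi(x)$, the gradient of $\ell$ is $1$-Lipschitz, and $\|A\|_F^2\le\kappa$. One call to the oracle evaluates

$$
\operatorname{Prox}_{\eta,\psi}(y)=\operatorname{Prox}_{\eta/(\mu(1+\eta)),\,h}\big(y/(1+\eta)\big).
$$

Write $\ell^*$ for the convex conjugate of $\ell$, and put $u^*=\nabla\ell(Ax^*)$. The pair $z^*=(x^*,u^*)$ satisfies

$$
-A^{\mathsf T}u^*\in\partial\psi(x^*),\qquad Ax^*\in\partial\ell^*(u^*). \tag{3}
$$

Set $u_0=\nabla\ell(Ax_0)$ and $z_0=(x_0,u_0)$. By (3), $(P(x_0)-P(x^*))/\mu$ is the sum of a Bregman divergence of $\ell$ and one of $\psi$. These are at least $\frac12\|u_0-u^*\|^2$ and $\frac12\|x_0-x^*\|^2$, by smoothness and strong convexity respectively. Hence

$$
\|z_0-z^*\|\le R:=\sqrt{2\Delta/\mu}. \tag{4}
$$

## 3 Decoupled Anchored Proximal Averaging (DAPA)

As in DAP-SGD, each worker takes a proximal step along a randomly perturbed gradient. Here the perturbation is introduced on purpose. It lets the master learn the averaged proximal step on a whole ball of dual variables in a single round.

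Fix $B\ge1$, which will be of order $\log S$. At step $t$, the step-size, search radius and noise level are

$$
\eta_t=t\sqrt{B/\kappa},\qquad r_t=R\,t^{-3/2},\qquad \rho_t=r_t/\sqrt B. \tag{5}
$$

Given a center $c_t=(c_t^x,c_t^u)$, define

$$
X_t(v)=\operatorname{Prox}_{\eta_t,\psi}(c_t^x-\eta_tA^{\mathsf T}v),\qquad \bar X_t(v)=\mathbb E\,X_t(v+\rho_t\xi),\quad \xi\sim\mathcal N(0,I_n).
$$

The **ideal step** from $c_t$ is the pair $z_t=(x_t,u_t)$ satisfying

$$
x_t=\bar X_t(u_t),\qquad y_t:=Ax_t+\frac{c_t^u-u_t}{\eta_t}\in\partial\ell^*(u_t). \tag{6}
$$

To see that it exists and is unique, let $\Gamma_t=(\eta_t\psi+\frac12\|\cdot\|^2)^*$, so that $\nabla\Gamma_t=\operatorname{Prox}_{\eta_t,\psi}$. Then (6) says that $u_t$ minimizes the $1$-strongly convex function

$$
\Phi_t(v)=\eta_t\ell^*(v)+\tfrac12\|v-c_t^u\|^2+\mathbb E\,\Gamma_t\big(c_t^x-\eta_tA^{\mathsf T}(v+\rho_t\xi)\big). \tag{7}
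$$

The algorithm computes an approximation $\tilde z_t=(\tilde x_t,\tilde u_t)$ of $z_t$, using two kinds of rounds.

**Averaging round at $v$.** Worker $j$ draws an independent Gaussian vector $\xi_j$ and evaluates $X_t(v+\rho_t\xi_j)$. The master averages the $S$ answers.

**Search round at $v$.** One worker evaluates $X_t(v)$. The others return $\xi_j$ and $X_t(v+\rho_t\xi_j)$, for $j=1,\dots,S-1$. Write $F(w)=-\eta_tAX_t(w)$ and

$$
q(w)=\eta_t\ell^*(w)+\tfrac12\|w-c_t^u\|^2+\langle F(v),w\rangle .
$$

Starting from $\bar g_0=0$, the master computes

$$
\begin{aligned}
w_j&=\arg\min_{\|w-v\|\le r_t}\big\{q(w)+\langle\bar g_{j-1},w\rangle\big\},\\
g_j&=\exp\!\Big(\frac{\langle\xi_j,w_j-v\rangle}{\rho_t}-\frac{\|w_j-v\|^2}{2\rho_t^2}\Big)\big(F(v+\rho_t\xi_j)-F(v)\big),\\
\bar g_j&=\frac{j-1}{j+1}\,\bar g_{j-1}+\frac2{j+1}\,g_j .
\end{aligned} \tag{8}
$$

The result of the round is $v'=\sum_jjw_j/\sum_jj$. Recursion (8) makes no further use of $h$.

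> **Algorithm 1: one epoch of DAPA**
>
> **Input:** $x_0$, $\Delta$, $\kappa$, number of workers $S$, parameter $B$, number of steps $T$.
>
> **Procedure of each worker.** In every round, receive $(c_t^x,\eta_t,\rho_t,v)$, evaluate one proximal step as described above, and send the result to the master.
>
> **Procedure of the master.** Set $\tilde z_{-1}=\tilde z_0=z_0$. For $t=1,\dots,T$:
>
> 1. Set $c_t=z_0+\frac t{t+3}(\tilde z_{t-1}-z_0)$.
> 2. Let $v$ be the projection of $\hat u_t=2\tilde u_{t-1}-\tilde u_{t-2}$ onto the closure of $\operatorname{dom}\ell^*$.
> 3. Run a search round at $v$, obtaining $v'$. If $\|v'-v\|>r_t/2$, set $v=v'$ and repeat this line. Otherwise set $\tilde u_t=v'$.
> 4. Obtain $\tilde x_t$ from an averaging round at $\tilde u_t$.
>
> **Output:** $\tilde x_T$.

DAPA runs successive epochs. Each starts from the previous output, with $\Delta$ halved.

The exponent $1/4$ arises as follows. The ideal iterates move by about $R/t$ per step, but their second differences are only about $R\,t^{-3/2}$ in mean square. Linear extrapolation therefore lands within $O(r_t)$ of the next dual iterate on average, and a step costs $O(1)$ rounds on average. The outer iteration tolerates perturbations of size $\eta_t\rho_t\sqrt\kappa=R/\sqrt t$ in the proximal argument. These two scales permit the growing step-size in (5). The gap halves when $t\eta_t$ reaches a constant, which happens at $t\asymp(\kappa/B)^{1/4}$.

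Several ingredients are known:

- Without noise, (6) is a step of the proximal method of multipliers [12].
- Line 1 is Halpern anchoring [13]. Weighted bounds on differences of successive residuals of anchored iterations appear in [14].
- Averaging proximal maps is the basis of the proximal average [15].
- Recursion (8) combines the reweighted Gaussian estimator of [11] with regularized dual averaging [16].
- Line 3 is an inexact ball-proximal point method [17].

The analysis rests on showing that the averaged steps stay predictable at scale $r_t$, even though the step-size and the noise change at every step.

## 4 Complexity Analysis

This section states the results, and the appendix proves them. The letters $c$ and $C$, with or without subscripts, denote positive universal constants, except for the centers $c_t$. We first record the assumptions.

**Assumption 1 (Losses).** Each $\varphi_i$ is convex with $\beta$-Lipschitz derivative, $\mu>0$, and $\kappa$ satisfies (2).

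**Assumption 2 (Regularizer).** The function $h$ is proper, closed and convex.

**Assumption 3 (Initialization).** $P(x_0)-P(x^*)\le\Delta$.

Unlike [1], we need no bound on the subgradients of $h$, so constraints are allowed.

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1/2]$, and put $J=\lceil\log_2(1/\epsilon)\rceil$. Suppose that $B\ge1$ and*

$$
S\ge C\,B^3e^B\kappa^{3/2}J/\delta. \tag{9}
$$

*With probability at least $1-\delta$, DAPA with $J$ epochs of $T=\lceil C_0(\kappa/B)^{1/4}\rceil$ steps returns an $\epsilon$-solution within $C_1TJ$ rounds.*

Taking $B=1$ gives $O(\kappa^{1/4}\log(1/\epsilon))$ rounds with $O(\kappa^{3/2}\log(1/\epsilon))$ workers, at constant confidence. Further workers help only through $\log S$. The next theorem shows that this limitation applies to every algorithm.

**Theorem 2 (Parallel lower bound).** *Suppose that $1\le N\le c\,(\kappa/\log(2\kappa S))^{1/4}$. For every randomized algorithm with $S$ workers and $N$ rounds, there is an instance satisfying Assumptions 1–3 on which it finds a $\frac12$-solution with probability at most $1/4$. In this instance the losses are squared losses, $h$ is a norm, and $\Delta=P(x_0)-P(x^*)$.*

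The proof hides a chain of random directions, as in [7, 18]. The ambient dimension contributes to $\kappa$, so a chain of length $N$ must be hidden in only about $N^2\log S$ dimensions. The wall function of [10] achieves this for subgradient queries. For proximal queries with arbitrary step-sizes, we use a norm whose unit ball is a Euclidean ball cut by thin slabs and extended by long spikes.

**Corollary 1 (Optimal number of rounds).** *Fix $\epsilon\in(0,1/2]$. There is a constant $C_\epsilon$ such that, for all $\kappa\ge1$ and $S\ge C_\epsilon\kappa^2$,*

$$
N^*(\kappa,S,\epsilon)=\Theta\Big(1+\big(\kappa/\log S\big)^{1/4}\Big),
$$

*where the implied constants depend only on $\epsilon$.*

The following supporting result shows that this rate requires off-loading. It is a proximal counterpart of the gradient lower bounds in [6, 19].

**Theorem 3 (Proximal steps on the master).** *For $\epsilon\le10^{-5}$, we have $N^*(\kappa,1,\epsilon)\ge c\,\kappa^{1/3}$.*

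Standard regularization and smoothing extend the upper bound to other losses.

**Corollary 2.** *Let $\mu=0$ and $x_0=0$, let Assumptions 2 and 3 hold, and suppose that a minimizer has norm at most $D$. With probability at least $2/3$, absolute error $\epsilon$ is attained in*

- *$O\big((1+LD^2/\epsilon)^{1/4}\log(2+\Delta/\epsilon)\big)$ rounds, if the losses are convex with $\beta$-Lipschitz derivatives;*
- *$O\big((1+GD/\epsilon)^{1/2}\log(2+\Delta/\epsilon)\big)$ rounds, if they are convex and $G$-Lipschitz and $\frac1n\sum_i\|s_i\|^2\le1$.*

*The number of workers is polynomial in the stated bound on the rounds.*

The choice of condition number in (2) matters. Accelerated proximal gradient depends on $\|A\|_2^2$, which can equal $\kappa$ but can also be much smaller. The rate $\kappa^{1/4}$ improves on its guarantee when $\|A\|_2^2\gg\sqrt\kappa$. No improvement is possible in terms of $\|A\|_2$ alone, because the instances in Theorem 2 have $\|A\|_2=O(N)$.

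## 5 Conclusion

For regularized linear models, moving the proximal operator to the workers changes the exponent of the problem. A master needs at least order $\kappa^{1/3}$ consecutive evaluations. With $S\gtrsim\kappa^2$ workers, the optimal number of rounds at constant accuracy is of order $1+(\kappa/\log S)^{1/4}$.

These results count rounds of access to $h$. DAPA uses more evaluations in total than a sequential method, and its master processes $S$ samples per round, so we make no claim about practical running time. The exact trade-off for fewer than $\kappa^{3/2}$ workers remains open, as does the necessity of the factor $\log(1/\epsilon)$.

## Appendix

### A. The upper bound

**Theorem 1 (restated).** *Under Assumptions 1–3 and condition (9), DAPA with $T=\lceil C_0(\kappa/B)^{1/4}\rceil$ returns an $\epsilon$-solution within $C_1TJ$ rounds, with probability at least $1-\delta$.*

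We first analyze one epoch. The unsubscripted constant $C$ may change from line to line. In Lemmas 1–5 it does not depend on $C_0$. Put

$$
\sigma_t=\eta_t\rho_t\sqrt\kappa=\frac R{\sqrt t},\qquad \tau_t=\frac R{t^2\sqrt B}\le r_t,
$$

and define

$$
p_t=c_t-z_t,\qquad d_t=z_t-z_{t-1},\qquad e_t=\tilde z_t-z_t .
$$

Here $z_t$ is the ideal step from the center actually used by the algorithm, and $e_0=0$. Superscripts $x$ and $u$ denote the two components of a pair.

**Lemma 1 (Averaged steps are almost monotone).** *For arbitrary centers and every $t\ge1$,*

$$
\langle p_t,z_t-z^*\rangle\ge-\frac{R^2}{4t}, \tag{10}
$$

$$
\Big\langle p_{t+1}-\frac{t+1}t\,p_t,\;d_{t+1}\Big\rangle\ge-\frac{R^2}{t^3}. \tag{11}
$$

*Proof.* Hold the centers fixed. Take one auxiliary Gaussian vector $\xi$, the same for all $t$, and set

$$
\mathsf X_t=X_t(u_t+\rho_t\xi),\qquad \mathsf G_t=\frac{c_t^x-\mathsf X_t}{\eta_t}-A^{\mathsf T}(u_t+\rho_t\xi)\in\partial\psi(\mathsf X_t).
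$$

By (6), $\mathbb E\mathsf X_t=x_t$ and

$$
p_t/\eta_t=\big(\mathbb E\mathsf G_t+A^{\mathsf T}u_t,\;y_t-Ax_t\big). \tag{12}
$$

Let a superscript $\circ$ denote subtraction of the mean. Then

$$
\mathsf X_t^\circ+\eta_t\mathsf G_t^\circ=\sigma_t\zeta,\qquad \zeta=-A^{\mathsf T}\xi/\sqrt\kappa,\qquad \mathbb E\|\zeta\|^2\le1. \tag{13}
$$

Since $I-\operatorname{Prox}_{\eta_t,\psi}$ is nonexpansive, we also have $\mathbb E\|\eta_t\mathsf G_t^\circ\|^2\le\sigma_t^2$.

Take the inner product of (12) with $z_t-z^*$. The bilinear terms cancel, leaving

$$
\frac{\langle p_t,z_t-z^*\rangle}{\eta_t}=\langle\mathbb E\mathsf G_t+A^{\mathsf T}u^*,x_t-x^*\rangle+\langle y_t-Ax^*,u_t-u^*\rangle .
$$

The second term is nonnegative, by (3) and the monotonicity of $\partial\ell^*$. The first equals

$$
\mathbb E\langle\mathsf G_t+A^{\mathsf T}u^*,\mathsf X_t-x^*\rangle-\mathbb E\langle\mathsf G_t^\circ,\mathsf X_t^\circ\rangle\ \ge\ -\mathbb E\langle\mathsf G_t^\circ,\mathsf X_t^\circ\rangle .
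$$

The inequality $\langle a,b\rangle\le\frac14\|a+b\|^2$ and (13) now give (10).

The same computation, applied to steps $t$ and $t+1$, bounds the left side of (11) from below by

$$
-\eta_{t+1}\mathbb E\langle\mathsf G_{t+1}^\circ-\mathsf G_t^\circ,\mathsf X_{t+1}^\circ-\mathsf X_t^\circ\rangle\ \ge\ -\tfrac14\,\mathbb E\big\|\mathsf X_{t+1}^\circ-\mathsf X_t^\circ+\eta_{t+1}(\mathsf G_{t+1}^\circ-\mathsf G_t^\circ)\big\|^2 .
$$

By (13), the vector inside the norm is $(\sigma_{t+1}-\sigma_t)\zeta-\eta_t\mathsf G_t^\circ/t$. Since $|\sigma_{t+1}-\sigma_t|\le\sigma_t/(2t)$, its root mean square is at most $3\sigma_t/(2t)$. This proves (11). ∎

**Lemma 2 (The trajectory is predictable).** *Suppose that $\|e_t\|\le\tau_t$ for $1\le t<k$. Then, for $1\le t\le k$,*

$$
\|z_t-z^*\|^2\le5R^2,\qquad \|p_t\|\le CR/t .
$$

*Moreover,*

$$
\sum_{t=1}^k\frac{\|u_t-\hat u_t\|^2}{r_t^2}\le Ck. \tag{14}
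$$

*Proof.* The hypothesis gives $\|e_{t-1}\|\le4R/t^2$ and $\frac t3\|e_{t-1}\|\le R$ for $1\le t\le k$. Inequality (10) implies

$$
\|z_t-z^*\|^2\le\|c_t-z^*\|^2+\frac{R^2}{2t}.
$$

We can write

$$
c_t-z^*=\frac t{t+3}(z_{t-1}-z^*)+\frac3{t+3}\Big(z_0-z^*+\frac t3e_{t-1}\Big).
$$

The last bracket has norm at most $2R$, by (4). Using convexity of the squared norm and $\frac1{2t}\le\frac3{t+3}$, we obtain

$$
\|z_t-z^*\|^2\le\frac t{t+3}\|z_{t-1}-z^*\|^2+\frac3{t+3}\cdot5R^2 .
$$

The first claim follows by induction. In particular, $\|z_t-z_0\|\le4R$.

Next, the definition of the centers gives

$$
p_t=-\frac t{t+3}d_t-\frac3{t+3}(z_t-z_0)+\frac t{t+3}e_{t-1}, \tag{15}
$$

$$
p_{t+1}=-d_{t+1}-\frac3{t+4}(z_t-z_0)+\frac{t+1}{t+4}e_t .
$$

Therefore $p_{t+1}-\frac{t+1}tp_t=\hat d_t-d_{t+1}$, where

$$
\hat d_t=\frac{t+1}{t+3}d_t+b_t,\qquad b_t=\frac{6(t+2)}{t(t+3)(t+4)}(z_t-z_0)+\frac{t+1}{t+4}e_t-\frac{t+1}{t+3}e_{t-1}.
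$$

For $t<k$ we have $\|b_t\|\le29R/t^2$. Inequality (11) becomes

$$
\|d_{t+1}\|^2+\|d_{t+1}-\hat d_t\|^2\le\|\hat d_t\|^2+2R^2/t^3. \tag{16}
$$

Set $V_t=(t+1)\|d_t\|$. Since $(t+2)(t+3)\le12t^2$,

$$
(t+2)\|\hat d_t\|\le\frac{t+2}{t+3}\,V_t+\frac1{t+3}\cdot348R .
$$

The right side is a convex combination, so

$$
(t+3)(t+2)^2\|\hat d_t\|^2\le(t+2)V_t^2+(348R)^2 .
$$

Multiplying (16) by $(t+3)(t+2)^2$ yields

$$
(t+3)V_{t+1}^2+(t+2)^3\|d_{t+1}-\hat d_t\|^2\le(t+2)V_t^2+CR^2 .
$$

This inequality telescopes, and $V_1\le8R$. Hence

$$
\|d_t\|\le CR/t\quad(t\le k),\qquad \sum_{t<k}(t+2)^3\|d_{t+1}-\hat d_t\|^2\le CR^2k. \tag{17}
$$

The bound on $p_t$ follows from (15).

Finally, $\|\hat d_t-d_t\|\le\frac2{t+3}\|d_t\|+\|b_t\|\le CR/t^2$. Thus, for $1\le t<k$,

$$
\|u_{t+1}-\hat u_{t+1}\|\le\|d_{t+1}-d_t\|+2\|e_t\|+\|e_{t-1}\|\le\|d_{t+1}-\hat d_t\|+CR/t^2 .
$$

Also $\|u_1-\hat u_1\|\le4R$. Since $r_t^2=R^2/t^3$, (17) gives (14). ∎

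We next control the sampling errors. Call a search round at $v$ **good** if

$$
\Phi_t(v')-\min_{\|w-v\|\le r_t}\Phi_t(w)\le\tau_t^2/32 .
$$

For an averaging round at $v$, put $\chi_j=-\eta_t\rho_tA^{\mathsf T}\xi_j$. Call that round **good** if

$$
\|\tilde x_t-\bar X_t(v)\|\le\frac{\tau_t}2,\qquad \Big\|\frac1S\sum_j\chi_j\Big\|\le\tau_t,\qquad \frac1S\sum_j\|\chi_j\|^2\le2\sigma_t^2. \tag{18}
$$

**Lemma 3 (Rounds are good).** *Conditionally on the past, a round at step $t$ fails to be good with probability at most $1280\,B^3e^Bt^5/S$.*

*Proof.* Consider an averaging round. We have $\mathbb E\|\chi_j\|^2\le\sigma_t^2$ and, as $\chi_j$ is Gaussian, $\operatorname{Var}\|\chi_j\|^2\le2\sigma_t^4$. By nonexpansiveness, each answer has variance at most $\sigma_t^2$. Since $\sigma_t^2/\tau_t^2=Bt^3$, Chebyshev's inequality bounds the failure probability by $(5Bt^3+2)/S$.

Now consider a search round, and drop the index $t$ from the parameters. The function $\Phi-q$ is convex, with gradient $\mathbb EF(w+\rho\xi)-F(v)$ at $w$. The vector $a=(w_j-v)/\rho$ is determined by $\xi_1,\dots,\xi_{j-1}$ and satisfies $\|a\|^2\le B$. Conditionally on these samples, a shift of the Gaussian measure gives

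$$
\mathbb Eg_j=\nabla(\Phi-q)(w_j),\qquad \mathbb E\|g_j\|^2=e^{\|a\|^2}\,\mathbb E\|F(v+2\rho a+\rho\xi)-F(v)\|^2 .
$$

Nonexpansiveness implies $\|F(w)-F(w')\|\le\eta^2\sqrt\kappa\,\|A^{\mathsf T}(w-w')\|$. Therefore

$$
\mathbb E\|g_j\|^2\le e^B\eta^4\kappa^2\rho^2(4B+1)\le5B^2e^Bt^4r^2=:M^2 .
$$

By convexity, $\mathbb E\|\bar g_j\|^2\le M^2$ as well.

Let $W_j=j(j+1)/2$ and

$$
H_j(w)=W_j\big(q(w)+\langle\bar g_j,w\rangle\big)=\sum_{i\le j}i\big(q(w)+\langle g_i,w\rangle\big).
$$

Let $H_j^{\min}$ be its minimum over the ball $\|w-v\|\le r$, with $H_0^{\min}=0$. The definition of $w_j$ and the strong convexity of $q$ show that, on this ball,

$$
H_j(w)\ge H_j(w_j)+j\langle g_j-\bar g_{j-1},w-w_j\rangle+\frac{W_j}2\|w-w_j\|^2\ge H_j(w_j)-\|g_j-\bar g_{j-1}\|^2 .
$$

Moreover, $H_j(w_j)=H_{j-1}^{\min}+j\big(q(w_j)+\langle g_j,w_j\rangle\big)$. Let $\bar v$ minimize $\Phi$ over the ball. Summing over $j$ and using $H_{S-1}^{\min}\le H_{S-1}(\bar v)$ gives

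$$
\sum_{j=1}^{S-1}j\big(q(w_j)-q(\bar v)+\langle g_j,w_j-\bar v\rangle\big)\le\sum_{j=1}^{S-1}\|g_j-\bar g_{j-1}\|^2 .
$$

Take expectations, and use the convexity of $\Phi-q$ and of $\Phi$. We obtain

$$
\mathbb E\Phi(v')-\Phi(\bar v)\le\frac{4M^2(S-1)}{W_{S-1}}=\frac{8M^2}S .
$$

Since $r^2/\tau^2=Bt$, Markov's inequality finishes the proof. ∎

**Lemma 4 (Cost of one step).** *As long as its rounds are good, step $t$ uses at most $3+2\|u_t-\hat u_t\|^2/r_t^2$ rounds and ends with $\|e_t\|\le\tau_t$.*

*Proof.* The projection in line 2 does not increase the distance to $u_t$. Every search center $v$ lies in the closure of $\operatorname{dom}\ell^*$, so the interior of its ball meets $\operatorname{dom}\Phi_t$. The minimizer $\bar v$ over the ball therefore satisfies $\nu(v-\bar v)\in\partial\Phi_t(\bar v)$ for some $\nu\ge0$.

Suppose first that $\|v-u_t\|>r_t$. Then $\nu>0$ and $\|v-\bar v\|=r_t$. Since $v'$ lies in the ball, $2\langle v-\bar v,v'-\bar v\rangle\ge\|v'-\bar v\|^2$. Strong convexity gives

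$$
\frac{1+\nu}2\|v'-\bar v\|^2\le\Phi_t(v')-\Phi_t(\bar v)\le\frac{r_t^2}{32}.
$$

In particular $\|v'-v\|\ge3r_t/4$, so the search continues. Strong monotonicity gives $\nu\langle v-\bar v,\bar v-u_t\rangle\ge\|\bar v-u_t\|^2$, and hence

$$
\|v-u_t\|^2\ge r_t^2+(1+2/\nu)\|\bar v-u_t\|^2 .
$$

Consequently,

$$
\|v'-u_t\|^2\le(1+1/\nu)\|\bar v-u_t\|^2+(1+\nu)\|v'-\bar v\|^2\le\|v-u_t\|^2-\tfrac{15}{16}r_t^2 .
$$

Suppose next that $\|v-u_t\|\le r_t$. Then $\bar v=u_t$ and $\|v'-u_t\|\le r_t/4$. The search stops in this round or the next. Adding the averaging round proves the bound on the number of rounds.

When the search stops, $\Phi_t(\tilde u_t)-\Phi_t(u_t)\le\tau_t^2/32$. The function $y\mapsto\mathbb E\Gamma_t(y-\eta_t\rho_tA^{\mathsf T}\xi)$ is convex with $1$-Lipschitz gradient. Its Bregman divergence is therefore at least half the squared difference of its gradients. Applied in (7), this gives

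$$
\Phi_t(\tilde u_t)-\Phi_t(u_t)\ge\tfrac12\|\tilde u_t-u_t\|^2+\tfrac12\|\bar X_t(\tilde u_t)-x_t\|^2 .
$$

Together with (18), we get $\|e_t\|\le\tau_t/4+\tau_t/2\le\tau_t$. ∎

**Lemma 5 (Progress of one epoch).** *If all rounds of an epoch are good and $\Lambda:=T\eta_T\ge1$, then $P(\tilde x_T)-P(x^*)\le C\Delta/\Lambda$.*

*Proof.* Lemmas 2 and 4 apply. We drop the index $T$ and note that

$$
\frac{\|p\|}\eta\le\frac{CR}\Lambda,\qquad \frac\tau\eta\le\frac R\Lambda,\qquad \sqrt\kappa\,\tau=\frac R\Lambda,\qquad \frac{\sigma^2}\eta=\frac{R^2}\Lambda. \tag{19}
$$

Let $Y_j$ be the answers in the last averaging round, so that $\tilde x$ is their mean. Then

$$
G_j=(c^x-Y_j+\chi_j)/\eta-A^{\mathsf T}\tilde u\in\partial\psi(Y_j).
$$

Write $\bar G$ and $\bar\chi$ for the sample means. We have $(Y_j-\tilde x)+\eta(G_j-\bar G)=\chi_j-\bar\chi$. Convexity, the inequality $\langle a,b\rangle\le\frac14\|a+b\|^2$, and (18) give

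$$
\psi(\tilde x)-\psi(x^*)\le\frac1S\sum_j\langle G_j,Y_j-x^*\rangle\le\langle\bar G,\tilde x-x^*\rangle+\frac{\sigma^2}{2\eta}.
$$

By (6), $u=\nabla\ell(y)$. Smoothness and convexity of $\ell$ at $y$ give

$$
\ell(A\tilde x)-\ell(Ax^*)\le\langle A^{\mathsf T}u,\tilde x-x^*\rangle+\tfrac12\|A\tilde x-y\|^2 .
$$

By (18) and (19), both vectors

$$
\bar G+A^{\mathsf T}u=\frac{p^x-e^x+\bar\chi}\eta-A^{\mathsf T}e^u,\qquad A\tilde x-y=Ae^x-\frac{p^u}\eta
$$

have norm at most $CR/\Lambda$. Also $\|\tilde x-x^*\|\le4R$. Adding the two inequalities yields $(P(\tilde x)-P(x^*))/\mu\le CR^2/\Lambda$. Since $R^2=2\Delta/\mu$, the claim follows. ∎

**Proof of Theorem 1.** The choice of $T$ gives $\Lambda=T^2\sqrt{B/\kappa}\ge C_0^2$. For $C_0$ large enough, Lemma 5 shows that an epoch of good rounds halves the bound on the gap. So $J$ such epochs produce an $\epsilon$-solution.

As long as all rounds so far have been good, Lemma 4 supplies the hypothesis of Lemma 2 for the current step $k\le T$. The number of rounds used in the current epoch is then at most

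$$
\sum_{t\le k}\Big(3+\frac{2\|u_t-\hat u_t\|^2}{r_t^2}\Big)\le C_1T .
$$

The algorithm therefore succeeds within $C_1TJ$ rounds unless one of its first $C_1TJ$ rounds is not good. By Lemma 3, the latter event has probability at most $1280\,C_1B^3e^BT^6J/S$. Since $T\le2C_0\kappa^{1/4}$, condition (9) makes this at most $\delta$. ∎

### B. The parallel lower bound

**Theorem 2 (restated).** *If $1\le N\le c(\kappa/\log(2\kappa S))^{1/4}$, then every algorithm with $S$ workers and $N$ rounds halves the gap with probability at most $1/4$ on some least squares instance with a norm regularizer.*

**Proof of Theorem 2.** The notation of Appendix A is not used here. Set

$$
K=100N,\qquad \alpha=\frac1{3K},\qquad d=K+\lceil18K^2\log(24KNS)\rceil .
$$

*The instance.* Write $x=(a,b)\in\mathbb R^d\times\mathbb R^d$. Let $v_1$ be the first coordinate vector, and let $v_2,\dots,v_{K+1}$ be a uniformly random orthonormal system in $v_1^\perp$. Put $a_i=\langle v_i,a\rangle$ and $b_i=\langle v_i,b\rangle$. The $2K$ vectors

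$$
e_i^\pm=(v_i,\pm v_{i+1})/\sqrt2,\qquad 1\le i\le K,
$$

are orthonormal. For $1\le t\le K$, define the norms

$$
\omega_t(x)=\max\Big\{\|x\|,\ \frac1\alpha\max_{i\le t}|\langle e_i^-,x\rangle|\Big\},\qquad
h_t(x)=\min_{w\in\mathbb R^t}\Big\{\omega_t\Big(x-\sum_{i\le t}w_ie_i^+\Big)+\alpha\|w\|_1\Big\}.
$$

Their dual norms, marked by $\dagger$, satisfy

$$
h_t^\dagger(q)=\max\Big\{\omega_t^\dagger(q),\ \frac1\alpha\max_{i\le t}|\langle e_i^+,q\rangle|\Big\}. \tag{20}
$$

Take $h=h_K$ and $x_0=0$. With $Q=I-v_1v_1^{\mathsf T}$, let

$$
f(x)=\frac K2\|Q(a-b)\|^2+\frac1{2K}(a_1-K)^2+\frac1{2K}\|x\|^2 .
$$

This is a ridge least squares loss with $d$ samples and $\mu=1/K$. It does not depend on $v_2,\dots,v_{K+1}$. Moreover,

$$
L/\mu=2(d-1)K^2+1\le CN^4\log(2NS)\le\kappa
$$

if $c$ is small enough. The gap $\Delta=P(0)-P(x^*)$ is the same for all choices of $v_2,\dots,v_{K+1}$, because the instances differ by rotations that preserve $f$.

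*Step 1: good points must reach far along the chain.* We have

$$
P(x)-P(0)=\frac K2\|Q(a-b)\|^2+\frac{a_1^2+\|x\|^2}{2K}-a_1+h(x). \tag{21}
$$

Consider $x=\sqrt2\,\theta\sum_{i\le K}\frac{K+1-i}K\,e_i^+$ with $\theta>0$. The four terms of (21) are at most $\theta^2/2$, $3\theta^2/2$, $-\theta$ and $\sqrt2\alpha K\theta\le\theta/2$. Taking $\theta=1/8$ gives $\Delta\ge1/32$.

Now let $x$ be arbitrary. Each $e_i^-$ is orthogonal to all the $e_j^+$, so

$$
|a_i-b_{i+1}|=\sqrt2\,|\langle e_i^-,x\rangle|\le\sqrt2\,\alpha\,h(x).
$$

For $j=N+2$, it follows that

$$
a_1-a_j=\sum_{i<j}(a_i-b_{i+1})+\sum_{i=2}^j(b_i-a_i)\le h(x)+\sqrt{j-1}\,\|Q(a-b)\| .
$$

Suppose that $|a_{N+2}|\le\alpha\|x\|$. Substituting into (21) and completing two squares gives

$$
P(x)-P(0)\ge-\frac{N+1}{2K}-\frac{K\alpha^2}2\ge-\frac{N+2}{2K}>-\frac1{64}\ge-\frac\Delta2. \tag{22}
$$

Such a point is not a $\frac12$-solution.

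*Step 2: generic queries do not see the rest of the chain.* Let $\Pi_t$ be the orthogonal projection onto the complement of $\operatorname{span}\{e_i^\pm:i\le t\}$. Call $y$ **$t$-generic** if

$$
|\langle e_i^\pm,y\rangle|\le\alpha\|\Pi_ty\|\qquad\text{for all }i>t .
$$

We claim that, for every such $y$ and every $\eta>0$,

$$
\operatorname{Prox}_{\eta,h}(y)=\operatorname{Prox}_{\eta,h_t}(y). \tag{23}
$$

Let $p=\operatorname{Prox}_{\eta,h_t}(y)$ and $q=(y-p)/\eta$. Then $h_t^\dagger(q)\le1$ and $\langle q,p\rangle=h_t(p)$. The norm $h_t$ is invariant under orthogonal transformations of the range of $\Pi_t$. By uniqueness, $p$ is fixed by every such transformation that fixes $y$. Thus $\Pi_tp$ and $\Pi_tq$ are multiples of $\Pi_ty$, and both $p$ and $q$ are $t$-generic.

Let $w$ attain the minimum defining $h_t(p)$, and put $p'=p-\sum_{i\le t}w_ie_i^+$. For $i>t$,

$$
|\langle e_i^-,p'\rangle|=|\langle e_i^-,p\rangle|\le\alpha\|\Pi_tp\|\le\alpha\|p'\| .
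$$

Hence $\omega_K(p')=\omega_t(p')$, and so $h(p)\le h_t(p)$.

On the dual side, $\omega_K\ge\omega_t$ gives $\omega_K^\dagger(q)\le\omega_t^\dagger(q)$. Since $\omega_t(\Pi_tq)=\|\Pi_tq\|$, we also have, for $i>t$,

$$
\alpha^{-1}|\langle e_i^+,q\rangle|\le\|\Pi_tq\|\le\omega_t^\dagger(q).
$$

By (20), $h^\dagger(q)\le h_t^\dagger(q)\le1$. Together with $\langle q,p\rangle=h_t(p)\ge h(p)$, this shows that $q\in\partial h(p)$. Claim (23) follows.

*Step 3: all queries are generic.* Fix the random bits of the algorithm. Consider an auxiliary run in which round $t$ is answered using $h_t$. The norm $h_t$ depends only on $v_1,\dots,v_{t+1}$. So the queries of round $t$ depend only on $v_1,\dots,v_t$, and the output depends only on $v_1,\dots,v_{N+1}$.

We use the spherical cap bound [20]. If $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $y$ is fixed, then

$$
\Pr\big(|\langle v,y\rangle|>\alpha\|y\|\big)\le2e^{-k\alpha^2/2}.
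$$

Let $y=(a,b)$ be a query of round $t$, and write $\Pi_ty=(a',b')$. Then $a'$ depends only on $v_1,\dots,v_t$, and $b'$ depends only on $v_1,\dots,v_{t+1}$. For $i>t$, we have $a_i=\langle v_i,a'\rangle$ and $b_{i+1}=\langle v_{i+1},b'\rangle$. Condition on the respective initial vectors. Each of the inequalities

$$
|a_i|\le\alpha\|a'\|,\qquad |b_{i+1}|\le\alpha\|b'\|
$$

then fails with probability at most $2e^{-(d-K)\alpha^2/2}$. If they hold for all $i>t$, then $y$ is $t$-generic. The same probability bound applies to the failure of $|a_{N+2}|\le\alpha\|x\|$ at the output $x$.

The total failure probability is at most

$$
(2KNS+1)\cdot2e^{-(d-K)\alpha^2/2}\le\tfrac14 .
$$

Outside this event, (23) shows by induction that the true run equals the auxiliary run. By (22), its output is not a $\frac12$-solution. Averaging over the random bits, we find a fixed choice of $v_2,\dots,v_{K+1}$ on which the algorithm succeeds with probability at most $1/4$. ∎

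### C. The sequential lower bound

**Theorem 3 (restated).** *For $\epsilon\le10^{-5}$, we have $N^*(\kappa,1,\epsilon)\ge c\,\kappa^{1/3}$.*

We use one fact about Haar orthogonal matrices of even order $d$ [21, Chapter 3]. Conditionally on either value of the determinant, the eigenangles in $(0,\pi)$ have intensity at most $d/\pi$. Indeed, the intensities for determinant $+1$ and $-1$ are, respectively,

$$
\frac1\pi\Big(1+2\sum_{j=1}^{d/2-1}\cos^2j\theta\Big)\qquad\text{and}\qquad\frac2\pi\sum_{j=1}^{d/2-1}\sin^2j\theta .
$$

For determinant $+1$ there is almost surely no real eigenvalue. For determinant $-1$, the two remaining eigenvalues are $+1$ and $-1$.

**Proof of Theorem 3.** Let $d$ be the largest even integer with $2\cdot10^8d^3+1\le\kappa$. We may assume $d\ge4$, since otherwise the claim follows from $N^*\ge1$.

Put $\lambda=10^8d^2$ and let $U$ be a Haar orthogonal matrix of order $d$. For $x=(a,b)\in\mathbb R^d\times\mathbb R^d$, let $h$ be the indicator function of the subspace $\{b=Ua\}$, and let

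$$
f(x)=\frac\lambda2\|a-b\|^2+\frac12(a_1-1)^2+\frac12\|x\|^2 ,
$$

where $a_1$ is the first coordinate of $a$. Then $L/\mu=2d\lambda+1\le\kappa$. Give the algorithm $x_0=0$ and $\Delta=20/d$. Write $\gamma=P(0)-P(x^*)$ for the true gap, and use subscripts $\pm$ for conditioning on $\det U=\pm1$.

*The gap depends on the determinant.* On the subspace,

$$
P(x)-P(0)=\frac\lambda2\|(I-U)a\|^2+\frac12a_1^2+\|a\|^2-a_1 .
$$

Dropping the term $a_1^2/2$ shows that $\gamma$ is at most half the $(1,1)$ entry of $(\lambda(I-U)^{\mathsf T}(I-U)+2I)^{-1}$. By conjugation invariance, this entry has the same conditional mean as the trace divided by $d$. Since $|1-e^{i\theta}|\ge2\theta/\pi$ on $[0,\pi]$, the non-real eigenvalues contribute at most

$$
\frac1{2d}\cdot\frac{2d}\pi\int_0^\infty\frac{\mathrm d\theta}{4\lambda\theta^2/\pi^2+2}\le\frac1{\sqrt\lambda}
$$

to the bound on the mean of $\gamma$. The real eigenvalues, when present, contribute at most $1/(2d)$. Hence

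$$
\mathbb E_+\gamma\le10^{-4}/d,\qquad \mathbb E_-\gamma\le1/d. \tag{24}
$$

If $\det U=-1$, then $U$ has a fixed unit vector $y$, which may be taken uniform on the sphere. Optimizing over $a\in\mathbb Ry$ gives $\gamma\ge y_1^2/6$. The density of $y_1$ is at most $\sqrt{d/(2\pi)}$, so $y_1^2\ge1/(400d)$ with probability at least $0.95$. Combining this with (24) and Markov's inequality,

$$
{\Pr}_-\Big(\frac1{2400d}\le\gamma\le\Delta\Big)\ge0.9 .
$$

Let $\mathcal E$ be the event that the output $\hat x=(\hat a,\hat b)$ satisfies $P(0)-P(\hat x)\ge1/(5000d)$. Since $\epsilon\Delta\le1/(5000d)$, a correct algorithm has $\Pr_-(\mathcal E)\ge0.9\cdot\frac23=0.6$. On the other hand, (24) gives $\Pr_+(\mathcal E)\le1/2$.

*The determinant is hidden.* Every proximal step is the projection

$$
(a,b)\mapsto\tfrac12(a+U^{\mathsf T}b,\;Ua+b).
$$

It can be computed from two products with $U$ or $U^{\mathsf T}$. After $N$ steps, one more product, $U\hat a$, decides $\mathcal E$.

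Suppose that $2N+1<d$. Each product specifies $U$ on at most one more dimension. Conditionally on all the answers, $U$ is therefore uniform among the orthogonal matrices with a given restriction to a proper subspace. Composing with a reflection that fixes this subspace preserves the conditional law and reverses the determinant. So $\det U$ is independent of $\mathcal E$, which contradicts the two probability bounds above. Thus $N\ge d/2\ge c\,\kappa^{1/3}$. ∎

### D. The corollaries

**Proof of Corollary 1.** Apply Theorem 1 with $\delta=1/3$ and $B=\frac18\log S$. Then $B^3e^B\le2e^{2B}=2S^{1/4}$ and $\kappa^{3/2}\le(S/C_\epsilon)^{3/4}$. For $C_\epsilon$ large enough, $B\ge1$ and (9) holds. Stopping DAPA after $C_1TJ$ rounds gives the upper bound. The lower bound follows from Theorem 2, since $\log(2\kappa S)\le2\log S$ and $N^*\ge1$. ∎

**Proof of Corollary 2.** Add a ridge term with $\mu=\epsilon/(2D^2)$. This increases the objective at the given minimizer by at most $\epsilon/4$. In the Lipschitz case, also replace each loss by its Moreau envelope with smoothness $\beta=2G^2/\epsilon$. This decreases each loss by at most $\epsilon/4$.

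The modified problem has initial gap at most $\Delta+\epsilon/4$. Its ratio $L/\mu$ is at most $2LD^2/\epsilon$ in the smooth case and at most $4G^2D^2/\epsilon^2$ in the Lipschitz case. Solve it to absolute error $\epsilon/2$ by Theorem 1 with $B=1$ and $\delta=1/3$. The result has error at most $\epsilon$ for the original problem. ∎
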